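# The minimax risk of remaining useful life prediction from a scalar Markov health indicator

Claude

*Autonomous unpublished manuscript*

## Abstract

Le and Nguyen describe the error of remaining useful life (RUL) prediction by a rate $p/n$, where $p$ is the pseudo-dimension of the model and $n$ is the number of run-to-failure trajectories. We show that the factor $p$ can be removed when failure is the first passage of a continuous scalar Markov indicator. Over all such processes, with unknown dynamics and the RUL capped at $B$, the minimax excess squared error at any given age lies between
$$\frac{B^2}{2(n+2)}\qquad\text{and}\qquad\frac{B^2}{2(n+1)}.$$
This determines the sample complexity to within one trajectory. The estimator averages outcomes wherever training trajectories meet and has no tuning parameter. The upper bound also holds in Le and Nguyen's model with a known common degradation curve, for every lifetime distribution and noise level. When the best predictor lies in a known $p$-dimensional linear class, the worst-case asymptotic constant is exactly $p/(2(p+1))$, so the cost of model complexity saturates. In contrast, regression of lifetimes on current readings cannot beat $n^{-2/3}$. The proofs rest on a covariance inequality obtained from coalescing walks on the observed trajectories.

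## 1 Introduction

Each complete degradation trajectory (CDT) costs one destroyed unit, so a test programme needs to know how many to collect. Le and Nguyen [1] approach this question through the pseudo-dimension $p$ of a class of predictors. They state a minimax rate of order $p/n$ (their Theorem 5). They also estimate that physical knowledge, by lowering $p$, can reduce the data requirement by a factor of 10 to 100 (their Theorem 2).

Their analysis reduces each trajectory to one loss value. A trajectory contains more information than that. If the indicator is Markov, two units with the same reading at the same age have interchangeable futures. If it is also scalar and continuous, two units cannot change order without meeting. Large random fluctuations therefore create many opportunities to share outcomes between units.

We ask three questions:

1. *Fundamental rate:* How small can the error be when these meetings are used?
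2. *Model complexity:* How much does a correct hypothesis class still help?
3. *Scope:* Which assumptions does the improvement require?

Our contributions are as follows:

1. A covariance inequality for an estimator that averages at meetings, valid for every continuous scalar strong Markov process (Theorem 1).
2. Minimax bounds whose ratio is $(n+2)/(n+1)$ (Theorem 2). The upper bound extends to the degradation model and the lifetime-averaged risk of [1] (Corollaries 1 and 2).
3. The exact asymptotic constant for $p$-dimensional linear classes. Moreover, no class containing the constant functions saves more than an asymptotic factor of two in data (Theorem 3).
4. Lower bounds showing that the rate is lost for regression methods, for indicators with jumps or memory, and for two sensors (Theorem 4).

Section 2 discusses earlier work, and Section 3 defines the model and the estimator. Section 4 contains the results, which Section 5 checks on solvable cases. Sections 6 and 7 discuss consequences and conclude.

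## 2 Related Work

### 2.1 Sample Size for Prognostics

First-passage models are standard in prognostics [2]. The sample-size question studied here, and the use of predictors based on the current reading and age, come from [1]. Yan et al. [3] apply temporal-difference (TD) learning to RUL prediction and analyse its fixed points and target variance.

### 2.2 Pooling Markov Trajectories

Sharing futures at common states is the idea behind batch TD learning and the Aalen–Johansen estimator [4]. Grünewälder and Obermayer [5] identify least-squares TD with the optimal unbiased estimator for finite acyclic chains. Cheikhi and Russo [6] quantify its asymptotic advantage on finite chains through trajectory pooling and crossing times.

Our estimator is a continuous-path version of this method. What we add is a finite-sample guarantee with a sharp constant that involves no state count, crossing time or other parameter of the process.

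### 2.3 Nonparametric Estimation

The best predictor in our model is monotone in the reading. Monotonicity alone gives the isotonic regression rate $n^{-2/3}$ [7]. Kernel methods for independent diffusion paths estimate the drift at rates that depend on its smoothness [8]. We obtain the rate $1/n$ for the predictor without assuming that a drift exists.

### 2.4 Proof Techniques

Exchanging paths at their meetings goes back to Karlin and McGregor [9]. Theorem 1 draws on the fact that coalescing Brownian particles started in a bounded interval have finite total free running time [10, 11]. The passage to a new unit is a leave-one-out argument in the style of [12]. The reduction to order-based learners by Ramsey's theorem follows an idea used in [13].

## 3 Problem Formulation

### 3.1 Degradation Model and CDT Data

A unit has a real-valued health indicator $X(s)$, $s\ge0$, with a possibly random initial value $X(0)<1$. It fails at
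$$T=\inf\{s:X(s)\ge1\}.$$
After failure we set $X(s)=1+s-T$, so that the state records the failure time. The data are $n$ independent copies $X_1,\dots,X_n$.

### 3.2 Standing Assumptions

**Assumption 1 (Continuity).** The paths of $X$ are continuous.

**Assumption 2 (Strong Markov Property).** There is a Borel kernel $P_{x,s}$ such that, for every bounded stopping time $\tau$ of the natural unaugmented filtration, the conditional law of $X(\tau+\cdot)$ given the past is $P_{X(\tau),\tau}$.

Let $\mathcal M$ be the class of all such laws. It contains Wiener degradation around any continuous curve, and solutions of $dX=b(X,s)\,ds+\sigma(X,s)\,dW$ with Lipschitz coefficients. It also contains processes that make Markov choices at finitely many fixed times and otherwise move deterministically given their state and age. Our lower bounds use processes of this last kind.

**Remark 1.** In [1], failure is the first passage of a latent curve, and the observed signal need not be Markov. Corollary 1 treats that model when the curve is known and common to all units.

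### 3.3 Loss Function and Minimax Risk

Fix an age $t$ and a cap $B>0$. Put $R(t)=\min\{(T-t)_+,B\}$, and let $h^*(x,t)$ be the mean of $R(t)$ for a surviving unit with reading $x$. The excess squared error of a predictor $h$ is
$$\mathcal E_t(h)=\mathbb E\big[\mathbf 1\{T>t\}\,(h(X(t),t)-h^*(X(t),t))^2\big].$$
The minimax risk is
$$\mathcal E_n^*=\inf_{\hat h}\sup_{\mathcal M}\mathbb E\,\mathcal E_t(\hat h),$$
where the infimum runs over all learners, possibly randomised.

We prove the upper bounds in a more general setting. A *monotone prediction problem* consists of a real process on $[t,t_1]$ satisfying Assumptions 1 and 2, and a label $Y=\varphi(X(t_1))$ with $\varphi:\mathbb R\to[0,1]$ nondecreasing. Write $u(x,s)$ for the mean label starting from state $x$ at time $s$.

RUL prediction is the case $t_1=t+B$ and $\varphi(x)=\min\{1,(x-1)_+/B\}$. Then $Y=1-R(t)/B$ and $h^*=B(1-u)$.

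### 3.4 The Crossing Estimator

At time $s$, partition $\{1,\dots,n\}$ into *blocks* of units with equal readings. Let $\Pi_s$ be the doubly stochastic matrix that averages within each block.

**Definition 1 (Crossing Estimator).** Cut $[t,t_1]$ at rational points into consecutive left-closed intervals $J_1,\dots,J_m$. Choose the cuts and times $s_i\in J_i$ so that any two paths meeting in the closure of $J_i$ also meet at $s_i$. Set
$$A=\Pi_{s_1}\cdots\Pi_{s_m},\qquad (\hat u_1,\dots,\hat u_n)^\top=A\,(Y_1,\dots,Y_n)^\top.$$
To predict at a new reading $x$, insert $x$ among $X_1(t),\dots,X_n(t)$, breaking ties by independent uniform tags. Let $\tilde u(x)$ be the average of the values $\hat u$ at its two neighbours. A missing lower neighbour counts as $0$, and a missing upper neighbour counts as $1$.

In words, one starts from the labels, moves backwards in time, and averages whenever paths meet.

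Paths may meet infinitely often, so we also need an approximation by stopping times. For each rational $q$ and each nonempty set of units, take the first time in $[\max(q,t),t_1]$ at which those units agree, or $t_1$ if there is none. Fix an enumeration of these stopping times, and sort the first $M$ as $\tau_1\le\dots\le\tau_M$.

Let $C_l$ be a random map that sends all members of each block at time $\tau_l$ to one uniformly chosen member of that block. The choices are drawn in advance for every $l$ and every possible block, independently of each other and of the paths. Put $\rho_0=\mathrm{id}$ and $\rho_l=C_l\circ\dots\circ C_1$. Thus $\rho_l(k)$ is the path occupied by a walker started on path $k$, and walkers on the same path stay together.

**Lemma 1.** *For any $n$ continuous paths, a subdivision as in Definition 1 exists. For all sufficiently large $M$, depending on the paths:*

*(i) $\Pi_{\tau_1}\cdots\Pi_{\tau_M}=A$;*

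*(ii) $X_k(t)\le X_{k'}(t)$ implies $X_{\rho_M(k)}(t_1)\le X_{\rho_M(k')}(t_1)$.*

The proof is in Appendix A. By (i), $A$ does not depend on the subdivision and is jointly measurable in $t$ and the paths.

## 4 Main Theoretical Results

### 4.1 A Covariance Inequality

Let $\mathcal F_s$ be the joint natural filtration of the training paths. Number the units so that $X_1(t)\le\dots\le X_n(t)$, and put
$$u_k=u(X_k(t),t),\qquad u_0=0,\qquad u_{n+1}=1,\qquad g_a=u_{a+1}-u_a .$$
For $\alpha\in\mathbb R^n$ and $I\subseteq\{1,\dots,n\}$, write $\alpha(I)=\sum_{k\in I}\alpha_k$. Let $I_{y,y'}=\{k:y<u_k\le y'\}$, and interpret $0/0$ as $0$.

**Theorem 1 (Covariance of the Crossing Estimator).** *In every monotone prediction problem, almost surely, all $g_a\ge0$ and $\mathbb E[\hat u_k\mid\mathcal F_t]=u_k$. Moreover, for all $\alpha\in\mathbb R^n$,*
$$\operatorname{Var}\Big(\sum_k\alpha_k\hat u_k\,\Big|\,\mathcal F_t\Big)\le\iint_{0<y<y'<1}\frac{\alpha(I_{y,y'})^2}{|I_{y,y'}|}\,dy\,dy'. \tag{1}$$

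*Proof.* All expectations are conditional on $\mathcal F_t$. Fix $M$, and set $\tau_0=t$ and $\tau_{M+1}=t_1$. Let $\varepsilon_M$ be the probability that property (ii) of Lemma 1 fails. By that lemma, $\varepsilon_M\to0$.

*Step 1 (Orthogonal increments).* For a stopping time $\tau\in[t,t_1]$, let $m_i(\tau)=u(X_i(\tau),\tau)$. When the other paths are held fixed, $\tau$ is a stopping time for path $i$. Assumption 2 therefore shows that $m_i(\tau)$ is the mean of $Y_i$ given $\mathcal F_\tau$ and the whole of the other paths. It follows that
$$\mathbb E[Y_i\mid\mathcal F_\tau]=m_i(\tau),\qquad \mathbb E[Y_iY_j\mid\mathcal F_\tau]=m_i(\tau)m_j(\tau)\quad(i\ne j).$$
Hence, given $\mathcal F_{\tau_l}$, the increments $\xi_{lj}=m_j(\tau_{l+1})-m_j(\tau_l)$ are centred and are uncorrelated for different $j$. Put $v_{lj}=\mathbb E[\xi_{lj}^2\mid\mathcal F_{\tau_l}]$.

*Step 2 (Reduction to clusters of walkers).* Let $Z_k(l)=m_{\rho_l(k)}(\tau_l)$ for $l\le M$, and let $Z_k(M+1)=Y_{\rho_M(k)}$. A walker changes paths only where they agree, so
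$$Z_k(l+1)-Z_k(l)=\xi_{l,\rho_l(k)}.$$
Thus $Z_k$ is a martingale starting at $u_k$, in the filtration $(\mathcal F_{\tau_l})$ enlarged by the random choices.

Let $\mathbb E'$ denote the average over these choices with the paths fixed. Let $I_{lj}=\rho_l^{-1}(j)$ be the cluster of walkers on path $j$. The vector $\hat u^M=\Pi_{\tau_1}\cdots\Pi_{\tau_M}Y$ satisfies $\hat u_k^M=\mathbb E'Z_k(M+1)$. It is therefore unbiased, and
$$\sum_k\alpha_k(\hat u_k^M-u_k)=\sum_{l,j}\mathbb E'[\alpha(I_{lj})]\,\xi_{lj},$$
with $\mathcal F_{\tau_l}$-measurable coefficients.

Double stochasticity gives $\mathbb E'|I_{lj}|=1$. By Cauchy–Schwarz,
$$\big(\mathbb E'\alpha(I_{lj})\big)^2\le\mathbb E'\frac{\alpha(I_{lj})^2}{|I_{lj}|}.$$
Step 1 now gives
$$\operatorname{Var}\Big(\sum_k\alpha_k\hat u_k^M\Big)\le\sum_{I\ne\emptyset}q_I\frac{\alpha(I)^2}{|I|},\qquad q_I=\mathbb E\sum_{l,j}\mathbf 1\{I_{lj}=I\}\,v_{lj}. \tag{2}$$

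*Step 3 (Clusters that are not intervals).* For $k<k'$, consider the martingale $V=Z_{k'}-Z_k$, which takes values in $[-1,1]$. Its final value $V_{\rm end}$ is negative with probability at most $\varepsilon_M$. Let $L$ be the first step at which $V\le0$. By optional stopping, the expected sum of its squared increments from step $L$ onwards is at most
$$\mathbb E[V_{\rm end}^2;L\le M]\le\mathbb E[|V_{\rm end}|;L\le M]\le\mathbb E[V(L);L\le M]+2\varepsilon_M\le2\varepsilon_M .$$

Suppose that $k<k'<k''$, with $k,k''\in I$ and $k'\notin I$. Whenever $I_{lj}=I$, we have $Z_k(l)=Z_{k''}(l)$. One of $Z_{k'}-Z_k$ and $Z_{k''}-Z_{k'}$ is then nonpositive, and its next increment has conditional variance at least $v_{lj}$. Hence $q_I\le4\varepsilon_M$.

*Step 4 (Intervals).* Put $Z_0\equiv0$, $Z_{n+1}\equiv1$ and $G_a=Z_{a+1}-Z_a$. Outside an event of probability $\varepsilon_M$, all the final gaps $G_a(M+1)$ are nonnegative. Since $G_a$ is a martingale, $g_a\ge-\varepsilon_M$ for every $M$, and so $g_a\ge0$.

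The increment of $G_a$ at step $l$ is $\sum_jd_a(I_{lj})\xi_{lj}$, where $d_a(I)=\mathbf 1\{a+1\in I\}-\mathbf 1\{a\in I\}$. For $a<b$, Step 1 yields
$$-\varepsilon_M\le\mathbb E[G_a(M+1)G_b(M+1)]=g_ag_b+\sum_Iq_I\,d_a(I)d_b(I).$$
The only interval with $d_a(I)d_b(I)\ne0$ is $I=\{a+1,\dots,b\}$, for which the product is $-1$. Together with Step 3, this gives
$$\limsup_{M\to\infty}q_{\{a+1,\dots,b\}}\le g_ag_b .$$

Let $M\to\infty$. By Lemma 1(i) and bounded convergence, $\hat u$ is unbiased, and (2) bounds the variance in (1) by
$$\sum_{0\le a<b\le n}g_ag_b\,\frac{(\alpha_{a+1}+\dots+\alpha_b)^2}{b-a}.$$
This sum equals the integral in (1). ∎

### 4.2 The Minimax Risk

**Theorem 2 (Minimax Risk).** *In every monotone prediction problem, for a new independent unit $X$,*
$$\mathbb E\big(\tilde u(X(t))-u(X(t),t)\big)^2\le\frac1{2(n+1)}. \tag{3}$$
*For RUL prediction at any age, and for every $n$,*
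$$\frac{B^2}{2(n+2)}\le\mathcal E_n^*\le\frac{B^2}{2(n+1)}. \tag{4}$$

*Proof.* Put $N=n+1$.

*Step 1 (Leave one out).* Sort the training units and the new unit together, and define $u_k$, $g_a$ and $I_{y,y'}$ for these $N$ units. Let $\tilde u_k$ be the prediction for unit $k$ computed from the other $n$. By exchangeability, the left side of (3) equals
$$\frac1N\,\mathbb E\sum_{k=1}^N(\tilde u_k-u_k)^2 .$$
Condition on the tags and on all $N$ paths up to time $t$. By Theorem 1, $\tilde u_k$ has mean $(u_{k-1}+u_{k+1})/2$. The squared biases therefore sum to
$$\frac14\sum_{k=1}^N(g_k-g_{k-1})^2\le\frac12\sum_{a=0}^Ng_a^2. \tag{5}$$

*Step 2 (Total variance).* Apply (1) to the sample without unit $k$, and sum over $k$. The variances sum to at most $\iint w(I_{y,y'})\,dy\,dy'$, where
$$w(I)=\sum_{k=1}^N\frac{|I\cap\{k-1,k+1\}|^2}{4\,|I\setminus\{k\}|}.$$
We have $w(\emptyset)=0$, and $w(I)\le1/2$ for a singleton. Suppose $I$ is an interval with $r\ge2$ elements. Its interior points, its two endpoints and its outside neighbours contribute, in that order, at most
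$$\frac{r-2}{r-1}+\frac1{2(r-1)}+\frac1{2r}<1 .$$
The total variance is thus at most the area of the set where $I_{y,y'}\ne\emptyset$, which is
$$\frac12-\frac12\sum_{a=0}^Ng_a^2 .$$
Adding (5) gives $1/2$. This proves (3), and the predictor $\hat h=B(1-\tilde u)$ gives the upper bound in (4).

*Step 3 (A hard family).* Fix $\varepsilon\in(0,1)$. Take $L$ states in $(0,1)$, give the lowest $j$ of them label $0$, and give the rest label $1$. A unit starts at a uniformly chosen state and rests there until age $t$.

- A unit with label $1$ then rises linearly and fails at $t+\varepsilon B$.
- A unit with label $0$ rests until $t+B$ and then rises at unit speed.

State and age determine the future, so this law belongs to $\mathcal M$. A trajectory carries the same information as its initial state and label. The excess risk is $(1-\varepsilon)^2B^2$ times the squared error in predicting the label.

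By clipping and Jensen's inequality, it suffices to consider deterministic label predictors that take values in $[0,1]$ and ignore the order of the sample.

*Step 4 (Ramsey reduction).* For a set $S$ of $N$ states, let $f_k(S)$ be the prediction at its $k$-th smallest state, given the lower states with label $0$ and the higher states with label $1$. Colour $S$ by the vector $(f_k(S))_{k\le N}$, rounded to precision $\delta$.

Ramsey's theorem states that every finite colouring of the $N$-subsets of an infinite set is constant on the $N$-subsets of some infinite subset. Choose the $L$ states from such a subset. Then $|f_k(S)-a_k|\le\delta$ for fixed numbers $a_k$.

Draw $j$ uniformly from $\{0,\dots,L\}$ and let $L\to\infty$. The $N$ sampled states are distinct with probability tending to one. The number $K$ of zero labels among them tends to the uniform law on $\{0,\dots,N\}$. The rank $k$ of the new unit is uniform and independent of $K$.

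Both $K=k$ and $K=k-1$ lead to the prediction $f_k(S)$. The correct label is $0$ in the first case and $1$ in the second. The limiting average risk is therefore at least
$$\sum_{k=1}^N\frac{a_k^2+(1-a_k)^2}{N(N+1)}-O(\delta)\ge\frac1{2(N+1)}-O(\delta).$$
Letting $\delta$ and $\varepsilon$ tend to zero proves the lower bound. ∎

### 4.3 The Latent-Curve Model and the Lifetime-Averaged Risk

Consider the scalar model of [1] with a common curve:
$$X(s)=D(s/T)+\sigma W(s),\qquad 0\le s\le T. \tag{6}$$
Here $T$ is independent of the Wiener process $W$, and $D$ is a known increasing bijection of $[0,1]$. This covers the exponential, power-law and stretched-exponential curves of [1] with fixed shape parameters.

**Corollary 1 (Latent-Curve Model).** *In model (6), there is a learner with $\mathbb E\,\mathcal E_t(\hat h)\le B^2/(2(n+1))$ for every law of $T$ and every $\sigma\ge0$. The learner need not know either.*

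*Proof.* Condition on $T>t$, and put
$$\Theta=D(t/T),\qquad U(s)=\Theta+\sigma W(t-s),\quad 0\le s\le t.$$
A CDT determines $U$, because $\sigma W(r)=X(r)-D(r/T)$. We have $U(0)=X(t)$ and $U(t)=\Theta$. The label $1-R(t)/B$ is a nondecreasing function of $\Theta$.

If $\sigma=0$, then $U$ is constant in time. Otherwise it is a time-reversed Brownian motion with a random starting point, and hence is Markov. From $U(s)=x$ with $s<t$, its future is obtained by drawing $\Theta$ from its posterior and running a Brownian bridge to it. This kernel is weakly continuous in $(x,s)$. Approximating stopping times from above therefore gives the strong Markov property.

So (3) applies to the training units that survive age $t$. Their number $K$ is binomial with parameters $n$ and $S=\mathbb P(T>t)$. The risk is at most
$$S\,\mathbb E\frac{B^2}{2(K+1)}\le\frac{B^2}{2(n+1)}.\qquad∎$$

The risk used in [1] averages over the life of each unit:
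$$\mathcal R(h)=\mathbb E\Big[\frac1T\int_0^T(h(X(t),t)-R(t))^2\,dt\Big].$$

**Corollary 2 (Lifetime-Averaged Risk).** *Suppose that $T\in[T_{\min},T_{\max}]$, with known positive endpoints. Both in $\mathcal M$ and in model (6), there is a learner with*
$$\mathbb E\,\mathcal R(\hat h)-\inf_h\mathcal R(h)\le\frac92\Big(\frac{T_{\max}}{T_{\min}}\Big)^2\frac{B^2}{n+1},$$
*where the infimum is over all measurable predictors.*

*Proof.* In $\mathcal M$, take $t_1=T_{\max}$. In model (6), use the process $U$. In both cases $T$ is a decreasing function of the terminal state.

A function of $T$ with total variation $V$ is a difference of two monotone functions whose ranges have total length $V$. By (3) and Minkowski's inequality, its conditional mean can be estimated with mean squared error at most $V^2/(2(n+1))$ on the event $\{T>t\}$. In model (6), this uses the binomial argument above.

Apply this to $1/T$ and $R(t)/T$, whose variations are at most $1/T_{\min}$ and $2B/T_{\min}$. Denote their conditional means for a surviving unit by $Q_0$ and $Q_1$. The optimal predictor is $Q_1/Q_0$, and the excess risk of $h$ is
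$$\int_0^{T_{\max}}\mathbb E\big[\mathbf 1\{T>t\}\,Q_0\,(h-Q_1/Q_0)^2\big]\,dt .$$
Both $Q_0$ and its estimate $\hat Q_0$ are at least $1/T_{\max}$. Let $\hat h$ be $\hat Q_1/\hat Q_0$ clipped to $[0,B]$. Then
$$Q_0\,|\hat h-Q_1/Q_0|\le|\hat Q_1-Q_1|+B\,|\hat Q_0-Q_0| .$$
The expected integrand is therefore at most $T_{\max}(3B/T_{\min})^2/(2(n+1))$. ∎

### 4.4 The Value of a Correct Hypothesis Class

As in [1], we represent physical knowledge by a restriction on the predictor. Fix a distribution $\mu$ on $(-\infty,1)$ and a class $\mathcal H$ of functions. Let $\mathcal E_n^*(\mu,\mathcal H)$ be the minimax risk over the laws in $\mathcal M$ with $X(t)\sim\mu$ and $h^*(\cdot,t)\in\mathcal H$.

**Definition 2 (Ladder Process).** Let $x_k=k/(p+1)$ for $0\le k\le p+1$. A unit rests at one of $x_1,\dots,x_p$ until age $t$. Split $[t,t+\varepsilon B]$ into $p$ equal slots, where $0<\varepsilon<1$. During slot $k$, a unit at $x_k$ moves linearly to $x_{k+1}$ with probability $\theta_k$, and to $0$ otherwise. All other units rest. A unit at $0$ waits until $t+B$ and then rises at unit speed.

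Ladder processes belong to $\mathcal M$ and satisfy
$$h^*(x_k,t)=B-(1-\varepsilon)B\,w_k,\qquad w_k=\theta_k\cdots\theta_p. \tag{7}$$
Every increasing sequence $(w_k)$ in $(0,1)$ occurs. In particular, the optimal predictors for $\mathcal M$ form a class of infinite pseudo-dimension.

**Theorem 3 (Saturation in Model Complexity).**

*(i) Taking the supremum over $\mu$ and over $p$-dimensional linear spaces $\mathcal H$ of bounded functions,*
$$\sup_{\mu,\mathcal H}\ \limsup_{n\to\infty}\ \frac n{B^2}\,\mathcal E_n^*(\mu,\mathcal H)=\frac p{2(p+1)}.$$

*(ii) For every $\mu$ and every class $\mathcal H$, linear or not, that contains the constants in $[0,B]$,*
$$\mathcal E_n^*(\mu,\mathcal H)\ge\frac{B^2}{4(1+\sqrt n)^2}.$$

*Proof.* *Step 1 (Projected variance).* Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $\{(h(X_k(t)))_k:h\in\mathcal H\}$. Its rank is at most $p$. Summing (1) over an orthonormal basis of its range gives
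$$\mathbb E\big[\|P(\hat u-u)\|^2\mid\mathcal F_t\big]\le\int_0^1\!\int_0^{1-\ell}c(y,y+\ell)\,dy\,d\ell,\qquad c(y,y')=\frac{\|P\mathbf 1_{I_{y,y'}}\|^2}{|I_{y,y'}|}.$$
Since $c\le1$, the inner integral is at most $1-\ell$.

For a fixed $y_0\in[0,\ell)$, the sets $I_{y_0+i\ell,\,y_0+(i+1)\ell}$ are disjoint. The normalised indicators of the nonempty ones are orthonormal, so the corresponding values of $c$ sum to at most $\operatorname{tr}P\le p$. Integrating over $y_0$ bounds the inner integral by $p\ell$. Hence
$$\mathbb E\big[\|P(\hat u-u)\|^2\mid\mathcal F_t\big]\le\int_0^1\min\{1-\ell,\,p\ell\}\,d\ell=\frac p{2(p+1)}. \tag{8}$$

*Step 2 (Prediction).* Fit $\mathcal H$ by least squares to the values $B(1-\hat u_k)$. By (8), the mean squared distance from the fit to $h^*$ at the training readings has conditional expectation at most $B^2p/(2(p+1)n)$.

Fix $\delta>0$, and apply Hoeffding's inequality to the Gram matrix of an $L^2(\mu)$-orthonormal basis of $\mathcal H$. Outside an $\mathcal F_t$-event of exponentially small probability, the empirical squared norm on $\mathcal H$ is at least $1-\delta$ times the squared $L^2(\mu)$ norm. Clipping the fit to $[0,B]$ does not increase its error, and it makes the exceptional event negligible. Letting $\delta\to0$ proves the upper bound in (i).

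Ladder processes give the matching lower bound, as shown in Appendix B.

*Step 3 (Constants).* For (ii), let the units rest until $t$ and then move linearly to $0$ by time $t+\varepsilon B/2$. Each then rises linearly to fail at $t+\varepsilon B$ with probability $\theta$. Otherwise it waits until $t+B$ and rises at unit speed.

The optimal predictor is the constant $B-(1-\varepsilon)B\theta$, and the information about $\theta$ consists of $n$ Bernoulli trials. The minimax squared error for a Bernoulli mean is $1/(4(1+\sqrt n)^2)$ [14]. Let $\varepsilon\to0$. ∎

**Remark 2.** The constants for $p=1,2,3,\dots$ are $1/4,1/3,3/8,\dots$, with limit $1/2$. By (ii) and Theorem 2, even knowing that the optimal predictor is constant saves at most an asymptotic factor of two in the worst case.

### 4.5 Necessity of the Assumptions

Call a learner a *regression learner* if its prediction at age $t$ uses only the training paths up to age $t$ and their failure times.

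**Theorem 4 (Limits of the Improvement).** *There is an absolute constant $c>0$ such that, for all $n\ge1$:*

*(i) Every regression learner has worst-case risk at least $cB^2\min\{p/n,\,n^{-2/3}\}$ on ladders with at most $p$ levels.*

*(ii) Without Assumption 1, every learner has worst-case risk at least $cB^2n^{-2/3}$, even if $h^*$ is known to be monotone.*

*(iii) Without Assumption 2, the minimax risk is $B^2/4$. The same holds for continuous strong Markov processes with two sensors, when the first sensor determines failure.*

*Proof.* (i) Use $r=\min\{p,\lfloor n^{1/3}\rfloor\}$ equally likely levels. For $\omega\in\{0,1\}^r$, choose the sequence in (7) as
$$w_k=\frac14+\frac{k-1}{2r}+\omega_k\delta,\qquad\delta=\frac14\sqrt{\frac rn}\le\frac1{4r}.$$
It is increasing and lies in $[1/4,3/4]$. A regression learner sees only the level $k$ of each unit and a Bernoulli$(w_k)$ outcome. For neighbouring $\omega$, the Kullback–Leibler divergence between the samples is at most $(n/r)(16/3)\delta^2=1/3$.

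Assouad's lemma [15, Theorem 2.12] states that if these divergences are at most $\kappa$, every estimator of $\omega$ has worst-case expected Hamming error at least $(r/2)(1-\sqrt{\kappa/2})$. Estimate $\omega$ by rounding the predictions. Each wrong coordinate costs at least $(1-\varepsilon)^2B^2\delta^2/(4r)$ in risk. Taking $\varepsilon=1/2$ proves (i).

(ii) Replace the movement along the ladder by a single jump from $x_k$ at time $t+\varepsilon B$. The jump goes to $1$ with probability $w_k$ and to $0$ otherwise. Full trajectories now contain only the information used in (i).

(iii) In Step 3 of the proof of Theorem 2, give the $L$ states independent fair labels. The paths remain continuous. The new state is unseen with probability $(1-1/L)^n$, and its label then has posterior variance $1/4$. Letting $L\to\infty$ and $\varepsilon\to0$ gives the lower bound $B^2/4$, which the constant prediction $B/2$ attains. A second sensor that stores the initial state makes this process Markov and adds no information. ∎

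## 5 Validation on Solvable Cases

We report no experiments. Two exact calculations check the constant in (1).

*Sum of all estimates.* Take binary labels and $\alpha=(1,\dots,1)$. Since $A$ is doubly stochastic, $\sum_k\hat u_k=\sum_kY_k$, which has conditional variance $\sum_ku_k(1-u_k)$. The right side of (1) is $\iint|I_{y,y'}|\,dy\,dy'$, which has the same value.

*Two Brownian paths.* Start two paths at $x<y$ in $(0,1)$, absorb them at $0$ and $1$, and compress time to a finite interval. Let the labels be the exit points. By exchanging futures at the first meeting, the probability that the paths meet and have different labels is $2x(1-y)$. On that event averaging lowers $Y_1^2+Y_2^2$ by $1/2$, and otherwise it changes nothing. Therefore
$$\operatorname{Var}\hat u_1+\operatorname{Var}\hat u_2=x(1-x)+y(1-y)-x(1-y)=g_0g_1+g_0g_2+g_1g_2 .$$
This is exactly the sum of the bounds (1) for the two coordinate vectors.

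## 6 Discussion

### 6.1 Practical Guidelines

*Guideline 1 (Plan from the cap).* For a target excess squared error $\varepsilon<B^2/4$ over $\mathcal M$, the least sufficient number of CDTs is either $\lceil B^2/(2\varepsilon)\rceil-2$ or $\lceil B^2/(2\varepsilon)\rceil-1$. With $B=2000$ cycles and a root excess error of 100 cycles, it is 198 or 199. The irreducible error of $h^*$ must be added separately.

*Guideline 2 (Keep the intermediate readings).* The gain over regression comes from readings taken between the prediction age and failure. Discarding them worsens the worst-case rate from $1/n$ to $n^{-2/3}$ at best.

*Guideline 3 (Invest in the indicator).* Once a continuous scalar Markov indicator is available, restricting the form of the predictor has little worst-case value. Physical knowledge may be better spent on constructing such an indicator.

### 6.2 Limitations and Extensions

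*Observation.* The guarantee assumes exact, continuous observation of the indicator. A fixed sampling grid cannot give the same uniform rate, because all movement along a ladder can occur between two sampling times. A theory for sampled data would need to limit the speed of the dynamics.

*Model.* Corollary 1 does not cover unknown curves or unit-specific shape parameters. Theorem 3 concerns knowledge of the form of the predictor, and knowledge of the dynamics themselves can be worth more. We make no claim that the benchmark datasets used in [1] satisfy our assumptions.

*Constants.* The sharp constants concern the risk at a given age. The constant in Corollary 2 has not been optimised.

## 7 Conclusion

For a continuous scalar Markov health indicator, the minimax excess risk of RUL prediction is $B^2/(2n)+O(B^2/n^2)$. Learning the whole optimal predictor at a given age thus costs asymptotically twice as much as estimating one bounded mean. For linear hypothesis classes, the worst-case dependence on dimension is $p/(p+1)$ rather than $p$. It remains open how these bounds change under small jumps, measurement error or approximate Markov structure.

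## Appendix A Proof of Lemma 1

By continuity, every $s\in[t,t_1]$ is the centre of an open interval on which paths that differ at $s$ do not meet. Take a minimal finite subcover of $[t,t_1]$, with centres $s_1<\dots<s_m$. No interval contains another, so both endpoints increase with the centres, and consecutive intervals overlap. Cut at a rational point of each overlap that lies strictly between the two centres. This gives a subdivision as in Definition 1.

Now fix any such subdivision, and let $S$ be a block at time $s_i$. Consider the first time, from the left endpoint of $J_i$ onwards, at which all members of $S$ agree. It is one of the enumerated stopping times. It is at most $s_i$, so it lies in $J_i$. For large $M$, all these finitely many times are among $\tau_1,\dots,\tau_M$.

Every map $C_l$ with $\tau_l\in J_i$ sends $S$ into itself. One of them sends all of $S$ to a single uniform member. Later maps in $J_i$ keep the walkers together and preserve the uniform law on $S$, because their transition matrices are doubly stochastic on $S$. The composition over $J_i$ therefore has transition matrix $\Pi_{s_i}$. This proves (i).

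For (ii), consider two walkers at the start of $J_i$. If their paths belong to the same block at $s_i$, the walkers coalesce during $J_i$. Otherwise they remain in two different blocks, whose paths never meet on the closure of $J_i$. By continuity, all paths of one block stay below all paths of the other there. The order of the walkers is preserved in both cases, and induction over $i$ completes the proof. ∎

## Appendix B The Lower Bound in Theorem 3(i)

Let $\mu$ give positive masses $\mu_k$ to the ladder levels $x_1,\dots,x_p$. Let $\mathcal H$ be the span of their indicators. Give the $\theta_k$ independent smooth priors with compact support near $k/(k+1)$ and finite Fisher informations $\mathcal J_k$.

The van Trees inequality [16] states that, in a regular scalar model, the Bayes squared error is at least the reciprocal of the prior information plus the mean sample information.

Only units starting at level $k$ or below can make the choice governed by $\theta_k$. With the other parameters known, the sample information about $\theta_k$ is therefore at most $nS_k/(\theta_k(1-\theta_k))$, where $S_k=\mu_1+\dots+\mu_k$. By (7),
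$$\frac{\mathcal E_n^*(\mu,\mathcal H)}{(1-\varepsilon)^2B^2}\ge\sum_{k=1}^p\frac{\mu_k\,\mathbb E(\theta_{k+1}\cdots\theta_p)^2}{nS_k\,\mathbb E\big[1/(\theta_k(1-\theta_k))\big]+\mathcal J_k}.$$

Multiply by $n$ and let $n\to\infty$. Then shrink the priors and let $\varepsilon\to0$. At the limiting parameters, $\theta_{k+1}\cdots\theta_p=(k+1)/(p+1)$ and $\theta_k(1-\theta_k)=k/(k+1)^2$. Hence
$$\liminf_{n\to\infty}\frac n{B^2}\,\mathcal E_n^*(\mu,\mathcal H)\ge\sum_{k=1}^p\frac{\mu_k}{S_k}\,\frac k{(p+1)^2}.$$
Finally, take $\mu_k$ proportional to $\lambda^k$ and let $\lambda\to\infty$. Every ratio $\mu_k/S_k$ tends to one, so the sum tends to $p/(2(p+1))$. ∎
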